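# The Limits of Averaging in Distributed Online Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to parallelize stochastic online prediction is to run $c$ independent instances of an algorithm and predict with the average of their predictors. Dekel, Gilad-Bachrach, Shamir and Xiao (2012) proposed this as a remedy for network latency and conjectured that it helps in practice, although their regret bound shows no gain. We determine how much it can help in the worst case, when the instances may run any algorithm. For smooth convex losses in dimension $n$, the optimal regret over $m$ inputs is
$$\Theta\left(\sqrt{\frac{cm}{1+(\log c)/n}}\right),$$
provided that the batch size is constant and that $c$ and $m/c$ are at least polylogarithmic in $m$. The lower bound shows that no bias correction gains more than a constant factor unless the number of instances is exponential in the dimension. The matching upper bound needs neither strong convexity nor higher derivatives. It uses signed weights to imitate a quantum mean estimator on ordinary samples.

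## 1. Introduction

In stochastic online prediction, inputs $z_1,z_2,\ldots$ are drawn independently from an unknown distribution. An algorithm commits to a predictor $w_i\in\mathbb R^n$ before it sees $z_i$, and then pays $f(w_i,z_i)$, where $f$ is a known loss that is convex in its first argument. Its regret is
$$R(m)=\sum_{i=1}^m\bigl(f(w_i,z_i)-f(w^\star,z_i)\bigr),$$
where $w^\star$ minimizes $F(w)=\mathbb E f(w,z)$.

The distributed mini-batch algorithm of Dekel et al. (2012) sums $b$ gradients across a network and discards the $\mu$ inputs that arrive while the sum is in transit. For smooth losses and $b\gg\mu$, its regret has the same leading term as a serial algorithm. When $b\ll\mu$, most inputs are wasted. For this case, Section 4.2 of their paper proposes to *interlace* $c=1+\mu/b$ independent instances, so that some instance is always collecting gradients, and to predict with their average. Their analysis applies Jensen's inequality and gives regret $O(\sqrt{cm})$, the same as for discarding the inputs. They conjecture that averaging nevertheless improves empirical performance.

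How far can this bound be improved? At one extreme, the average is no better than a single instance, and the regret is of order $\sqrt{cm}$. At the other, it is as good as one algorithm that sees all the inputs, and the regret is of order $\sqrt m$. Averaging removes variance and leaves bias, so one may hope to approach the second extreme by correcting the bias of each instance. A counterexample for a particular update rule does not exclude this.

We allow the instances to perform arbitrary computations on their inputs, and show that averaging $c$ of them multiplies the effective sample size of one instance by $1+(\log c)/n$. The result has two parts:

- No choice of instances does better. The lower bound holds for all $n$, $c$ and $m$, with a universal constant. A variant applies to strongly convex losses, and shows that the second-order terms of Zhang et al. (2013) cannot be improved by any other local estimator.
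- A suitable choice of instances attains this gain for every smooth convex loss with bounded gradient variance. Thus averaging improves the worst-case regret by an unbounded factor in every fixed dimension.

Both parts rest on the fact that the expected predictor of an instance is a polynomial in the input distribution. Averaging tolerates a variance of order $c$, which limits the effective degree of this polynomial to about $\log c$. We construct a convex loss whose minimizer cannot be followed by polynomials of degree much below $n$. In the other direction, quantum algorithms suggest polynomials that make optimal use of their degree.

Section 2 defines the model. Section 3 proves the lower bounds and Section 4 the upper bound, both for stochastic optimization. Section 5 converts them to regret bounds. We discuss earlier work in Section 6 and remaining questions in Section 7.

## 2. Averaging Schemes

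Norms are Euclidean and logarithms are natural. The letters $a$ and $C$ denote positive universal constants whose values may change. Write $\Delta(w)=F(w)-F(w^\star)$. We use the assumptions of Dekel et al. (2012), with unconstrained predictors:

- *Smoothness.* Each $f(\cdot,z)$ is convex on $\mathbb R^n$ and has an $L$-Lipschitz gradient.
- *Bounded gradient variance.* For every $w$, $\mathbb E\|\nabla f(w,z)-\nabla F(w)\|^2\le\sigma^2$.
- *Bounded minimizer.* The minimizer $w^\star$ lies in the ball $\mathbb B=\{w:\|w\|\le D\}$.

An *averaging scheme* is any method that fits Algorithm 1.

> **Algorithm 1:** Template for an averaging scheme.
>
> 1. Draw a random seed $\xi$, shared by all instances and independent of the inputs.
> 2. Give each instance $i=1,\ldots,c$ its own sample $S_i$ of $s$ inputs.
> 3. Output $\bar w=\frac1c\sum_{i=1}^cA_i(S_i,\xi)$.

The measurable maps $A_i$ may differ from each other, may take any values in $\mathbb R^n$, and may depend on $f$ and on all the parameters. Only the input distribution $P$ is unknown. The best worst-case optimality gap is
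$$G^\star(n,s,c)=\sup_f\ \inf_{A_1,\ldots,A_c}\ \sup_P\ \mathbb E\,\Delta(\bar w),$$
where $f$ and $P$ range over the problems that satisfy the assumptions.

The serial bound of Dekel et al. and Jensen's inequality give $G^\star\le C(D\sigma/\sqrt s+LD^2/s)$. Pooling the inputs would replace $s$ by $cs$. We show that, in the leading term, averaging replaces $s$ by $\kappa s$, where
$$\kappa=1+\frac{\min\{\log c,\ s\}}{n}.$$

## 3. Lower Bounds for Averaging

**Theorem 1.** *Suppose that $\sigma\le LD$. For all $n,s,c\ge1$,*
$$G^\star(n,s,c)\ge a\,\frac{D\sigma}{\sqrt{\kappa s}}.$$

If $c\le e^n$, the best scheme therefore has the same leading term as one instance, up to a constant factor. If $n\ge s$, this is true for any number of instances. The hard loss is a known function plus a random linear term. Averaging the *gradients* at a single point would use all $cs$ inputs efficiently, so the difficulty comes entirely from averaging predictors.

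### 3.1 Sums of Independent Statistics

We first find well-separated points with labels that no polynomial of low degree can predict.

**Lemma 2.** *For every $N\ge1$ there are a set $\mathcal U\subseteq\{\pm1\}^N$ with pairwise Hamming distances at least $N/4$, labels $\ell_u\in\{\pm1\}$, and a probability vector $(\nu_u)_{u\in\mathcal U}$ such that*
$$\sum_{u\in\mathcal U}\nu_u\ell_u\,q(u)=0$$
*for every polynomial $q$ of degree less than $k_0=\lceil N/100\rceil$.*

**Proof.** By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. A maximal separated set thus has at least $e^{N/8}$ points. On the cube, the polynomials in question form a space of dimension at most
$$\sum_{j\le N/100}\binom Nj\le(100e)^{N/100}<e^{N/8}.$$
Hence some nonzero vector indexed by the separated set is orthogonal to all of them. Scale it to have $\ell_1$ norm one, and let $\mathcal U$, $\ell$ and $\nu$ be its support, signs and absolute values. ∎

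For $N=1$ we take $\mathcal U=\{\pm1\}$ and $\ell_u=u$.

Identify $\mathbb R^N$ with the first $N$ coordinates of $\mathbb R^n$. For $u\in\mathcal U$ and $|t|\le1/3$, let $P_{tu}$ give probability $(1\pm tu_j)/(2N)$ to the input $\pm\sigma e_j$, for each $j\le N$. Its mean is $\sigma tu/N$ and its variance is at most $\sigma^2$. We write $\mathbb E_{tu}$ for the corresponding expectation.

**Lemma 3.** *Let $N=\min\{s,\max\{1,n-1\}\}$ and $0<\gamma\le1/10$. There is $t_0\in(0,1/3]$, depending only on $n,s,c,\gamma$, such that*
$$\beta:=\frac{\sigma t_0}{\sqrt N}\ge\frac{\gamma\sigma}{500\sqrt{\kappa s}}$$
*and the following holds. Let $T=\sum_{i=1}^cY_i(S_i,\xi)$ be a real statistic with $\mathbb E_{tu}T^2\le M^2$ for all $u\in\mathcal U$ and $|t|\le1/3$. Then $\ell_u\mathbb E_{t_0u}T\le10\gamma M$ for some $u\in\mathcal U$.*

**Proof.** Set
$$d=\min\{s,\ N+\lceil\log c\rceil\},\qquad r=\sqrt{\frac d{4es}},\qquad t_0=\frac{\gamma k_0r}d.$$
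Then $r\le1/3$, $k_0\le N\le d$ and $d/N\le2\kappa$. Since $k_0\ge N/100$, the bound on $\beta$ follows.

The likelihood ratio of a sample $(z_1,\ldots,z_s)$ under $P_{tu}$ and $P_0$ is
$$\Lambda=\prod_{j=1}^s\Bigl(1+t\,\frac{\langle u,z_j\rangle}\sigma\Bigr)=1+\sum_{k=1}^st^kE_k(u),$$
where $E_k(u)$ is the $k$th elementary symmetric polynomial in the variables $\langle u,z_j\rangle/\sigma$. Under $P_0$ these variables are independent uniform signs. So $E_k(u)$ has mean zero and variance $\binom sk$. As a function of $u$, it is a polynomial of degree at most $k$.

Let $v_i$ be the standard deviation of $Y_i$ under $P_0$, given $\xi$. The $Y_i$ are conditionally independent, so
$$\mathbb E\sum_iv_i\le\Bigl(c\ \mathbb E\sum_iv_i^2\Bigr)^{1/2}\le\sqrt c\,M.\tag{1}$$
Given $\xi$, change measure in each summand of $T$ separately and apply the Cauchy–Schwarz inequality. Averaging over $\xi$ gives
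$$\mathbb E_{tu}T=\sum_{k=0}^sp_k(u)t^k,\qquad|p_k(u)|\le\sqrt c\,M\binom sk^{1/2}\quad(k\ge1),$$
where $p_k$ is a polynomial of degree at most $k$.

For $k>d$, the bound $\binom sk\le(es/k)^k$ gives $|p_k(u)|r^k\le\sqrt c\,M2^{-k}$. Either $d=s$, and there are no such terms, or $d\ge\log c$. In both cases
$$\sum_{k>d}|p_k(u)|r^k\le M.\tag{2}$$
Since $|\mathbb E_{tu}T|\le M$ for $|t|\le r$, the polynomial $q(x)=\sum_{k\le d}p_k(u)r^kx^k$ is bounded by $2M$ on $[-1,1]$.

By Bernstein's growth inequality, $|q|\le2Me^{dy}$ inside the complex ellipse with foci $\pm1$ and semi-axes $\cosh y$ and $\sinh y$. This ellipse contains the disc of radius $y$. Cauchy's estimate with $y=k/d$ yields
$$|p_k(u)|r^k\le2M(ed/k)^k\qquad(1\le k\le d).\tag{3}$$
As $t_0/r=\gamma k_0/d\le\gamma$, Equations (2) and (3) imply
$$\sum_{k\ge k_0}|p_k(u)|t_0^k\le2M\sum_{k\ge1}(e\gamma)^k+\gamma M\le10\gamma M.$$
By Lemma 2, the terms with $k<k_0$ contribute nothing to $\sum_u\nu_u\ell_u\mathbb E_{t_0u}T$. This average is therefore at most $10\gamma M$. ∎

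### 3.2 Smooth Convex Losses

We now store the labels in one coordinate of the minimizer.

**Proof of Theorem 1.** Take $N$ from Lemma 3. For $u\in\mathcal U$, let
$$x_u=\frac D3\Bigl(\frac u{\sqrt N}+\ell_ue_n\Bigr)\quad\text{if }n\ge2,\qquad x_u=\frac D3u\quad\text{if }n=1.$$
In both cases $\langle e_n,x_u\rangle=\ell_uD/3$. Let $K$ be the convex hull of these points, and define
$$\varphi(w)=\frac L2\operatorname{dist}(w,K)^2,\qquad f(w,z)=\varphi(w)-\langle z,w\rangle.$$
This loss is convex and $L$-smooth, and its gradient variance under $P_{tu}$ is at most $\sigma^2$. The conjugate of $\varphi$ is $\varphi^*(\theta)=\max_{x\in K}\langle\theta,x\rangle+\|\theta\|^2/(2L)$.

Let $\theta$ be the mean of $P_{tu}$, so that $\|\theta\|\le\sigma/3\le LD/3$. If $w'$ is the projection of $w$ onto $K$, then
$$\Delta(w)=\max_{x\in K}\langle\theta,x-w'\rangle+\frac L2\Bigl\|w-w'-\frac\theta L\Bigr\|^2.$$
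Since $K+\theta/L\subseteq\mathbb B$, the minimizers lie in $\mathbb B$, and
$$\Delta(w)\ge\frac L2\bigl(\|w\|-D\bigr)_+^2.\tag{4}$$

Suppose now that $t>0$. Put $\theta'=\theta-\frac14\|\theta\|\ell_ue_n$. For $u'\ne u$, the separation in Lemma 2 gives
$$\langle\theta,x_u-x_{u'}\rangle\ge\|\theta\|D/6\ge|\langle\theta'-\theta,x_u-x_{u'}\rangle|.$$
So $x_u$ maximizes both $\langle\theta,\cdot\rangle$ and $\langle\theta',\cdot\rangle$ over $K$. Also $\|\theta'\|^2\le\frac{17}{16}\|\theta\|^2$. The Fenchel–Young inequality at $\theta'$ now gives
$$
\begin{aligned}
\Delta(w)&\ge\langle\theta'-\theta,w\rangle+\varphi^*(\theta)-\varphi^*(\theta')\\
&\ge\frac{\|\theta\|}4\Bigl(\frac D3-\ell_u\langle e_n,w\rangle\Bigr)-\frac{\|\theta\|^2}{32L}
\ \ge\ \frac{\|\theta\|}4\Bigl(\frac D4-\ell_u\langle e_n,w\rangle\Bigr).
\end{aligned}\tag{5}
$$

Fix an averaging scheme. If its expected gap exceeds $LD^2/2$ under some $P_{tu}$, we are done. Otherwise, by Equation (4), the statistic $T=\langle e_n,\bar w\rangle$ satisfies the hypothesis of Lemma 3 with $M=2D$. Taking $\gamma=1/160$ gives a point $u$ with $\ell_u\mathbb E_{t_0u}T\le D/8$. By Equation (5), $\mathbb E_{t_0u}\Delta(\bar w)\ge\beta D/32$. ∎

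### 3.3 Strongly Convex Losses

Positive results on averaging usually assume strong convexity and bounds on higher derivatives. Lemma 3 limits the gain under these assumptions as well. Derivatives are measured in operator norm.

**Theorem 4.** *Let $n\ge2$, let $k\ge2$ be an integer, and let $\lambda>0$ and $H\in(0,\infty]$. For all $s$ and $c$, there is an infinitely differentiable loss, with Hessian between $\frac\lambda2I$ and $\frac{3\lambda}2I$ and with an $H$-Lipschitz $k$th derivative, that has the following property. For every averaging scheme, there is a distribution with gradient variance at most $\sigma^2$ under which*
$$\mathbb E\|\bar w-w^\star\|^2\ge a_k\min\Bigl\{\rho^2,\ \frac{H^2\rho^{2k}}{\lambda^2}\Bigr\},\qquad\rho=\frac\sigma{\lambda\sqrt{\kappa s}}.$$
*Here $a_k>0$ depends only on $k$.*

Zhang et al. (2013) obtain mean squared error $O(1/(cs)+s^{-2})$ by averaging empirical minimizers when the Hessian is Lipschitz. With a bias correction, they obtain $O(1/(cs)+s^{-3})$ when the third derivative is Lipschitz. For $c\le e^n$, the cases $k=2$ and $k=3$ show that no local estimator improves the order of either second term. For larger $c$, only logarithmic improvements are possible.

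**Proof.** Let $\Gamma(x)=\langle e_n,x\rangle g(\|x\|^2)$, where $g$ is a fixed smooth function that equals one near zero and vanishes on $[1,\infty)$. Then $\nabla\Gamma(0)=e_n$. The derivatives of $\Gamma$ of order at most $k+1$ are bounded by some $C_k\ge1$ that does not depend on $n$.

Take $t_0$ and $\beta$ from Lemma 3 with $\gamma=1/(40C_k)$, and let $\theta_u$ be the mean of $P_{t_0u}$. These means are at distance at least $\beta$ from each other. Put
$$R=\frac\beta{4\lambda},\qquad h=\frac{\min\{R,\ HR^k/\lambda\}}{2C_k},\qquad x_u=\frac{\theta_u}\lambda+h\ell_ue_n.$$
The open balls of radius $R$ around the points $x_u$ are disjoint. Hence the loss
$$f(w,z)=\frac\lambda2\|w\|^2-\lambda hR\sum_{u\in\mathcal U}\ell_u\,\Gamma\Bigl(\frac{w-x_u}R\Bigr)-\langle z,w\rangle$$
satisfies the stated bounds on its derivatives.

Under $P_{t_0u}$, the minimizer is $x_u$. Under every $P_{tu}$, the equation $\nabla F(w^\star)=0$ gives $|\langle e_n,w^\star\rangle|\le C_kh$. If the mean squared error ever exceeds $h^2$, we are done. Otherwise Lemma 3 applies to $T=\langle e_n,\bar w\rangle$ with $M=2C_kh$, and gives $\ell_u\mathbb E_{t_0u}T\le h/2$ for some $u$. The mean squared error under $P_{t_0u}$ is then at least $h^2/4$. ∎

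### 3.4 Long Input Streams

If $c$ is fixed and $s$ tends to infinity, even the logarithmic gain disappears.

**Theorem 5.** *If $\sigma\le LD$ and $s\ge(2c)^{4c}$, then $G^\star(n,s,c)\ge aD\sigma/\sqrt s$ for every $n$.*

**Proof.** Use the loss of Section 3.2 with $N=1$, and write $T=\langle e_n,\bar w\rangle=\sum_iY_i(S_i,\xi)$. Put $\tau=1/(2c^2)$. We may assume that $\mathbb E_0\Delta(\bar w)\le LD^2/\sqrt s$. Equation (4) then gives
$$\mathbb E_0(|T|-D)_+^2\le2D^2/\sqrt s\le\tau^cD^2.$$
In particular, Equation (1) holds with $M=2D$.

Given $\xi$, let $y_i^-$ be the smallest $\tau$-quantile of $Y_i$ under $P_0$, and let $y_i^+$ be its largest $(1-\tau)$-quantile. Each of the events $T\ge\sum_iy_i^+$ and $T\le\sum_iy_i^-$ has conditional probability at least $\tau^c$. The last display therefore implies $\mathbb E\sum_i(y_i^+-y_i^-)\le4D$.

Split $Y_i$ into its projection onto $[y_i^-,y_i^+]$ and a remainder. Given $\xi$, the remainder is nonzero with probability at most $2\tau$. It is bounded by the distance from $Y_i$ to a median, so its $L^2$ norm is at most $2v_i$. Hölder's inequality gives
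$$|\mathbb E_{tu}T-\mathbb E_0T|\le\mathbb E\sum_i\bigl(y_i^+-y_i^-+2v_i(2\tau)^{1/4}\bigr)\|\Lambda-1\|_{L^4}\le8D\|\Lambda-1\|_{L^4}.$$
By Bonami's hypercontractive inequality, $\|\Lambda-1\|_{L^4}^2\le\sum_{k\ge1}3^k\binom skt^{2k}$. For $t=1/(200\sqrt s)$, the difference of expectations is thus at most $D/8$. Choose $u\in\{\pm1\}$ with $u\,\mathbb E_0T\le0$. Equation (5) gives $\mathbb E_{tu}\Delta(\bar w)\ge\sigma tD/32$. ∎

## 4. Optimal Averaging using Signed Weights

Theorem 5 shows that any gain requires $c$ to grow with $s$. Polylogarithmic growth is enough to match Theorem 1.

**Theorem 6.** *For all $n,s,c\ge1$ with $c\ge\log^3s$,*
$$G^\star(n,s,c)\le C\Bigl(\frac{D\sigma}{\sqrt{\kappa s}}+\frac{LD^2}s\Bigr).$$

For $L=D=\sigma=1$, Theorems 1 and 6 give $G^\star=\Theta(1/\sqrt{\kappa s})$ with universal constants. As $c\to\infty$, the gap falls to $\Theta(\min\{1/\sqrt s,\sqrt n/s\})$ and no further.

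### 4.1 Weighted Procedures

A *weighted procedure* is a randomized algorithm that reads some inputs and returns an output $X$ together with a bounded real weight $\omega$. The weight may be negative. We require that, for every input distribution,
$$Q(A)=\mathbb E\bigl[\omega\,\mathbf 1\{X\in A\}\bigr]$$
is a probability measure. We call $Q$ the *virtual law* of the output, and write $\widetilde{\mathbb P}$ and $\widetilde{\mathbb E}$ for probability and expectation under it. An ordinary algorithm is a weighted procedure with $\omega=1$.

Weighted procedures can be composed. Run one procedure, use its output to select a second, run the second on fresh inputs, and multiply the weights. By Fubini's theorem, the virtual law of the pair is the usual composition of the two virtual laws. We may therefore analyze a composition as an ordinary randomized algorithm, while keeping track of the size of the weight.

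The benefit is that a virtual law can be more accurate than any actual estimator. The following lemma is proved in Appendix A.

**Lemma 7.** *Let $s\ge1$ and $0\le d\le s$. Given $\sigma$, there is a weighted procedure that reads at most $s$ independent copies of a random vector $Z\in\mathbb R^n$, has $|\omega|\le e^d$, and returns $y$ with*
$$\widetilde{\mathbb E}\|y-\mathbb EZ\|\le\frac{C\sigma}{\sqrt{s(1+d/n)}}\qquad\text{whenever }\ \mathbb E\|Z-\mathbb EZ\|^2\le\sigma^2.$$

Smoothness reduces optimization to a short sequence of such mean estimates. Algorithm 2 does this with the variance reduction of Johnson and Zhang (2013), in the streaming form of Frostig et al. (2015). Below, $\pi_{\mathbb B}$ is the projection onto $\mathbb B$.

> **Algorithm 2:** A weighted procedure for stochastic optimization.
>
> Set $v=0$ and $\omega=1$. For $i=\lfloor\log_2s\rfloor-1,\ldots,2,1$:
>
> 1. Set $s_i=\lfloor s/2^{i+1}\rfloor$ and $d_i=d/2^{i+2}$.
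> 2. Apply Lemma 7 with parameters $s_i,d_i$ to $Z=\nabla f(v,z)$. Call its output $y$, and multiply $\omega$ by its weight.
> 3. Starting from $x_1=0$, use $s_i$ fresh inputs to compute
> $$x_{j+1}=\pi_{\mathbb B}\Bigl(x_j-\frac{\nabla f(x_j,z_j)-\nabla f(v,z_j)+y}{11L}\Bigr).$$
> 4. Replace $v$ by the mean of $x_2,\ldots,x_{s_i+1}$.
>
> Return $X=v$ and $\omega$.

**Lemma 8.** *For $0\le d\le s$, Algorithm 2 reads at most $s$ inputs, has $|\omega|\le e^d$, and returns $X\in\mathbb B$ with*
$$\widetilde{\mathbb E}\Delta(X)\le C\Bigl(\frac{D\sigma}{\sqrt{s(1+d/n)}}+\frac{LD^2}s\Bigr).$$

**Proof.** The bounds on the inputs and the weight follow from $\sum_i2s_i\le s$ and $\sum_id_i\le d$. Since $\Delta(0)\le LD^2/2$, we may assume that $s\ge4$.

Fix a stage and the values of $v$ and $y$. Let $q_j$ be the difference between $\nabla f(x_j,z_j)-\nabla f(v,z_j)$ and its conditional mean. Convexity and smoothness of each loss give $\mathbb E\|\nabla f(w,z)-\nabla f(w^\star,z)\|^2\le2L\Delta(w)$ for all $w$. Hence
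$$\mathbb E\bigl[\|q_j\|^2\mid x_j\bigr]\le4L\bigl(\Delta(x_j)+\Delta(v)\bigr).$$
We also have $\Delta(x_{j+1})\le\langle\nabla F(x_j),x_{j+1}-w^\star\rangle+\frac L2\|x_{j+1}-x_j\|^2$. Combining this with the optimality condition of the projection and Young's inequality gives
$$
\begin{aligned}
\Delta(x_{j+1})\le{}&\frac{11L}2\bigl(\|x_j-w^\star\|^2-\|x_{j+1}-w^\star\|^2\bigr)+\frac{\|q_j\|^2}{20L}\\
&+\langle q_j,w^\star-x_j\rangle+2D\|y-\nabla F(v)\|.
\end{aligned}
$$
Sum over $j$, take expectations, and move the terms $\frac15\Delta(x_j)$ with $j\ge2$ to the left. By convexity, the new point $v^+$ satisfies
$$\mathbb E\Delta(v^+)\le\frac14\Delta(v)+\frac{7LD^2}{s_i}+\frac52D\|y-\nabla F(v)\|.$$

Now take virtual expectations. By Lemma 7, the last two terms at stage $i$ are at most $C2^i$ times the claimed bound. Later stages multiply them by $4^{-(i-1)}$, so their contributions form a convergent geometric series. The initial gap contributes at most $CLD^2/s^2$. ∎

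### 4.2 From Virtual to Actual Predictors

Averaging turns the mean of a virtual law into an actual predictor.

**Proof of Theorem 6.** Let $c_0$ be a large universal constant. If $c\le c_0$ or $n\ge\log c$, then $\kappa$ is bounded by a constant, and the bound in Section 2 suffices.

Otherwise, take $d=\min\{\log c,s\}/8$. Algorithm 2 then has $|\omega|\le c^{1/8}$ and
$$\widetilde{\mathbb E}\Delta(X)\le\epsilon:=C\Bigl(\frac{D\sigma}{\sqrt{\kappa s}}+\frac{LD^2}s\Bigr).\tag{6}$$

Suppose first that $c\ge s^2$. Each instance runs Algorithm 2 independently and returns the vector $\omega X$. Then $\mathbb E\bar w=\widetilde{\mathbb E}X$ and $\mathbb E\|\bar w-\mathbb E\bar w\|^2\le D^2c^{-3/4}$. Smoothness, followed by Jensen's inequality for the virtual law, gives
$$\mathbb E\Delta(\bar w)\le\Delta(\widetilde{\mathbb E}X)+\frac{LD^2}{2c^{3/4}}\le\epsilon+\frac{LD^2}s.$$

When $c<s^2$, this bound on the fluctuations is too weak. In that case each instance also moves slightly toward the center of an estimated level set of $F$, which leaves room for the fluctuations inside that set. Appendix B gives the details and completes the proof. ∎

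## 5. The Regret of Interlaced Instances

We return to online prediction. The stream is divided into *cycles* of $cb$ inputs, and each instance receives $b$ consecutive inputs per cycle. Assume that $cb$ divides $m$.

In an *interlaced algorithm*, every prediction is the average of $c$ vectors. The $i$th vector is a function of the shared seed and of the earlier inputs of instance $i$. A batch becomes available after a latency of $\mu=(c-1)b$ inputs. This includes the construction of Dekel et al. with any update rule. Define $R^\star$ in the same way as $G^\star$, with interlaced algorithms and expected regret.

**Theorem 9.** *Let $\bar\kappa=1+(\log c)/n$. If $\sigma\le LD$, then*
$$R^\star\ge aD\sigma\sqrt{cm/\bar\kappa}.$$
*If $c\ge\log^3m$, then*
$$R^\star\le C\Bigl(D\sigma\sqrt{cm/\bar\kappa}+cD\sigma\sqrt{\log c}+cLD^2(b+\log m)\Bigr).$$
*In particular, for $m\ge3$ and $\log^3m\le c\le m/(b^2\log^3m)$,*
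$$R^\star=\Theta\left(D\sigma\sqrt{\frac{cm}{1+(\log c)/n}}\right),$$
*with constants that depend only on $LD/\sigma$.*

In this range, the bound obtained from Jensen's inequality can be improved by a factor of order $\sqrt{1+(\log c)/n}$, and by no more. For the high-dimensional problems that motivate distributed prediction, this factor is a constant.

**Proof.** Each $w_i$ is independent of $z_i$, so
$$\mathbb ER(m)=\sum_{i=1}^m\mathbb E\Delta(w_i)\ge m\,\mathbb E\Delta\Bigl(\frac1m\sum_{i=1}^mw_i\Bigr).$$
Exchanging the average over time with the average over instances shows that $\frac1m\sum_iw_i$ is the output of an averaging scheme with $s=m/c$. Theorem 1 and $\kappa\le\bar\kappa$ give the lower bound.

For the upper bound, predict zero in the first two cycles, at a cost of at most $cbLD^2$. In cycle $j+2$, use Theorem 6 with the first $jb$ inputs of each instance, all of which are available by then. The cycles with $jb\ge\log c$ contribute at most
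$$Ccb\sum_{j\le m/(cb)}\frac{D\sigma}{\sqrt{\bar\kappa jb}}\le CD\sigma\sqrt{cm/\bar\kappa}$$
through the first term of Theorem 6. The other cycles contribute at most $CcD\sigma\sqrt{\log c}$ through that term. The second term sums to at most $CcLD^2(1+\log m)$.

In the stated range, $m/c\ge b^2\log^3m$ and $\bar\kappa\le1+\log m$, so the leading term dominates. If $\sigma>LD$, apply the lower bound with $LD$ in place of $\sigma$. ∎

## 6. Related Work

Averaging independent predictors was analyzed by Zinkevich et al. (2010) and Zhang et al. (2013), among others, under strong convexity. Shamir et al. (2014) gave a strongly convex example in which the average of empirical minimizers is no better than one of them. Glasgow et al. (2022) proved lower bounds on the bias of stochastic gradient iterates. These negative results concern specific local rules.

Woodworth et al. (2021) proved lower bounds for all stochastic gradient algorithms with intermittent communication, including a single round. Their construction has dimension polynomial in the number of queries. It restricts the algorithm to an oracle that need not be the gradient of a smooth convex loss. Theorem 1 holds in every dimension and gives each instance complete access to its losses.

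The closest earlier result that we know is due to Salehkaleybar et al. (2021). They study smooth problems with a strongly convex expected loss, where each machine sends one message of bounded length to a server. For short messages and $n\ge2$, they find that the optimal distance to the minimizer is $s^{-1/2}c^{-1/n}$, up to logarithmic and dimension-dependent factors. This already indicates that one round of communication gains little in high dimension. For averaging, Theorems 1 and 4 replace the polynomial gain $c^{1/n}$ by $\sqrt{1+(\log c)/n}$, with constants independent of the dimension. To our knowledge, Theorem 6 is the first to show an unbounded worst-case gain from averaging for general smooth convex losses.

Multilevel methods estimate a minimizer with small bias from few inputs *in expectation* (Asi et al., 2021; see also Nie et al., 2026). They occasionally read a very large sample, which an instance with $s$ inputs cannot do.

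Our proofs borrow from several areas. Logarithmic gains from trading bias for variance through polynomial approximation are familiar in functional estimation (Lepski et al., 1999; Cai and Low, 2011). Lemma 2 is a standard duality argument for polynomial degree, as in Aspnes et al. (1994). Lemma 3 is in the spirit of the polynomial method (Nayak and Wu, 1999; Beals et al., 2001). Placing signed bumps on a packing, as in Theorem 4, is a standard device in functional estimation (see Nemirovski, 2000).

The scalar estimator in Appendix A.1 adapts the quantum algorithm of Kothari and O'Donnell (2023). The Fourier step in Appendix A.2 follows Jordan (2005) and Cornelissen et al. (2022); Tang (2025) combines these two ideas in the quantum setting. Simulation with signed weights is also a known technique (Pashayan et al., 2015). Quantum mean estimation has been applied to stochastic optimization by Sidford and Zhang (2023) and Marsden et al. (2025). Our scheme uses only ordinary samples and ordinary computation.

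## 7. Conclusions and Further Research

We determined the worst-case value of averaging independent predictors for smooth convex losses. With the best possible local algorithm, $c$ instances provide the accuracy of $1+(\log c)/n$ instances that pool their inputs. Interlacing therefore cannot recover the inputs lost to latency in high dimension, and a method that does so must combine information in some other way. These are worst-case statements, and they are consistent with empirical gains on benign problems such as nearly quadratic ones.

Three questions remain. First, the scheme of Theorem 6 establishes a statistical limit. It is not computationally efficient, and it does not fit the template of one gradient per input. We do not know whether an update rule of that form attains the same gain. Second, for $c$ between the ranges of Theorems 5 and 6, our bounds differ by a factor of at most $O(\sqrt{\log\log s})$. Third, normalizing the average by data-dependent weights leads to rational functions in place of polynomials, and may allow a larger gain in low dimension.

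## Appendix A. Mean Estimation with Signed Weights

In this appendix we prove Lemma 7. A weighted procedure has *cost* $d$ if it reads at most $d$ inputs and $|\omega|\le e^d$. Costs add under composition.

### A.1 Scalar Means

**Lemma 10.** *For every integer $k\ge1$, there is a weighted procedure of cost $2k$ that reads copies of a real variable $Y$ and returns a sign $X$. If $2k|\mathbb EY|\le1$, then*
$$\bigl|\widetilde{\mathbb E}X-\sin(2k\,\mathbb EY)\bigr|\le4\|Y\|_{L^2}.$$

**Proof.** Work in the complex space $L^2$ of the law of $Y$. Multiplication by $V=(1+\mathrm iY)/(1-\mathrm iY)$ is unitary, and so is the reflection $g\mapsto2\mathbb Eg-g$. Their composition is
$$\mathcal Ag=2\,\mathbb E[Vg]-Vg.$$
Set $p=\mathbb E[\mathcal A^k1]$. Then $|p|\le1$ for every law of $Y$.

Expanding the power expresses $p$ as a linear combination of products of at most $k$ moments $\mathbb EV^l$. The coefficients do not depend on the law, and their absolute values sum to $3^k$. Choose one product with probability proportional to the absolute value of its coefficient. Replace each moment by the same power of $V$ at a fresh input, and multiply by $3^k$ and by the sign of the coefficient. The resulting statistic $U$ has $\mathbb EU=p$ and $|U|=3^k$.

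Return a uniform sign $X$ with weight $1+X\operatorname{Im}U$. The weight is at most $e^{2k}$ in absolute value. The virtual probabilities are $(1\pm\operatorname{Im}p)/2$, so this is a weighted procedure and $\widetilde{\mathbb E}X=\operatorname{Im}p$.

Let $\theta=\mathbb EY$ and $g=1-\mathrm iY$. Then $\mathcal Ag=g+2\mathrm i\theta$, and
$$\mathcal Ag-e^{2\mathrm i\theta}g=(1+2\mathrm i\theta-e^{2\mathrm i\theta})+(e^{2\mathrm i\theta}-1)\,\mathrm iY.$$
The norm of this function is at most $2\theta^2+2|\theta|\|Y\|_{L^2}\le4|\theta|\|Y\|_{L^2}$. By unitarity,
$$\|\mathcal A^kg-e^{2\mathrm ik\theta}g\|_{L^2}\le4k|\theta|\|Y\|_{L^2}\le2\|Y\|_{L^2}.$$
Since $\|g-1\|_{L^2}=\|Y\|_{L^2}$, we conclude that $|p-e^{2\mathrm ik\theta}|\le4\|Y\|_{L^2}$. ∎

**Lemma 11.** *For $v\ge\epsilon>0$, there is a weighted procedure of cost $Cv/\epsilon$ that reads copies of a real variable $Z$ and returns $y$. If $\operatorname{Var}Z\le v^2$, then $\widetilde{\mathbb P}(|y-\mathbb EZ|>\epsilon)\le10^{-3}$.*

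**Proof.** Scale so that $v=1$. Let $y$ start as the mean of $2000$ inputs. Its error is at most one, except with probability $1/2000$.

Suppose that the current error is at most $h\le1$. Apply Lemma 10 with $Y=(Z-y)/100$ and $k=\lceil25/h\rceil$. Its hypothesis holds, and $4\|Y\|_{L^2}<0.06$. If the error is at least $h/2$, the virtual mean of the sign points toward $\mathbb EZ$ and has magnitude at least $\sin(1/4)-0.06>1/6$.

Take a majority vote over $r$ runs, and move $y$ by $h/4$ in that direction. The new error is at most $3h/4$, except with virtual probability $e^{-r/72}$. If the old error was below $h/2$, either direction has this effect.

Repeat with $h=1,3/4,(3/4)^2,\ldots$ while $h>\epsilon$. Use $r=\lceil Ci\rceil$ runs in the $i$th step from the end. For large $C$, the failure probabilities sum to at most $1/2000$. That step has $h\ge(4/3)^{i-1}\epsilon$, so the total cost is $O\bigl(\sum_ii(3/4)^i/\epsilon\bigr)=O(1/\epsilon)$. ∎

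### A.2 Vector Means

From now on $Z\in\mathbb R^n$, $\theta=\mathbb EZ$, and the accuracy guarantees assume $\mathbb E\|Z-\theta\|^2\le\sigma^2$.

**Lemma 12.** *For every $\epsilon>0$, there is a weighted procedure of cost $C(1+\sqrt n\,\sigma/\epsilon)$ whose output satisfies $\widetilde{\mathbb P}(\|y-\theta\|\le\epsilon)\ge3/4$.*

**Proof.** Let $\alpha=2\sqrt n/\epsilon$, and let $\chi$ be the square root of the density of $N(0,\alpha^2I)$. For every $x\in\mathbb R^n$, run Lemma 11 on $\langle x,Z\rangle$ with accuracy $1/100$ and $v=\max\{1,40\alpha\sigma\}$. Use the *same* inputs and random choices for all $x$, and let $d_0=Cv$ bound the cost of one run.

Denote the output and weight at $x$ by $y_x$ and $\omega_x$. Set
$$U(x)=\omega_xe^{\mathrm iy_x},\qquad p(x)=\mathbb EU(x)=\widetilde{\mathbb E}e^{\mathrm iy_x}.$$
For every input distribution, $|U|\le e^{d_0}$ and $|p|\le1$.

Let $\mathcal F$ be the unitary Fourier transform, with kernel $(2\pi)^{-n/2}e^{-\mathrm i\langle x,y\rangle}$. By Plancherel's theorem, the density $|\mathcal F(\chi p)|^2$ has mass at most one. Placing the missing mass at the origin gives a probability measure $Q$.

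To obtain $Q$ as a virtual law, take an independent copy $U'$ of $U$. The signed density
$$\operatorname{Re}\Bigl(\mathcal F(\chi U)\,\overline{\mathcal F(\chi U')}\Bigr)$$
has expectation $|\mathcal F(\chi p)|^2$ and $L^1$ norm at most $e^{2d_0}$. Add an atom at the origin to make its total mass one. The resulting signed measure has expectation $Q$ and total variation at most $1+2e^{2d_0}$. Draw $y$ from its normalized absolute value, and let the weight be its total variation times its sign at $y$. This procedure has virtual law $Q$ and cost $O(d_0)$.

It remains to check accuracy. The average of $\operatorname{Var}\langle x,Z\rangle$ under the density $\chi^2$ is at most $\alpha^2\sigma^2$. So Lemma 11 applies outside a set of measure $1/1600$, and there it gives $|p(x)-e^{\mathrm i\langle x,\theta\rangle}|\le0.012$. Hence
$$\bigl\|\chi p-\chi e^{\mathrm i\langle\cdot,\theta\rangle}\bigr\|_{L^2}\le\sqrt{0.012^2+4/1600}<1/10.$$
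The function $|\mathcal F(\chi e^{\mathrm i\langle\cdot,\theta\rangle})|^2$ is the density of $N(\theta,I/(4\alpha^2))$. By Markov's inequality, it gives mass at least $15/16$ to the ball of radius $\epsilon$ around $\theta$. By Plancherel's theorem and the triangle inequality, $Q$ gives this ball mass at least $(\sqrt{15/16}-1/10)^2>3/4$. ∎

The confidence can be raised in the usual way. Make $r$ runs with accuracy $\epsilon/3$, and select an output that is within $2\epsilon/3$ of more than half of the outputs, or any output if there is none. The selected point has error at most $\epsilon$, except with virtual probability $e^{-r/8}$.

**Proof of Lemma 7.** We first obtain a bound in expectation. Fix $\epsilon\le\sigma$, let $\epsilon_i=2^i\epsilon$, and let $I\ge0$ be the least integer with $\epsilon_I\ge\sigma^2/\epsilon$. For each $0\le i<I$, compute $y_i$ with
$$\widetilde{\mathbb P}(\|y_i-\theta\|>\epsilon_i)\le4^{-i-1}.$$
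Let $x_I$ be one fresh input. For $i=I-1,\ldots,0$, let $x_i$ be the projection of $y_i$ onto the ball of radius $\epsilon_{i+1}$ around $x_{i+1}$. Return $x_0$.

Always $\|x_0-x_i\|\le2\epsilon_i$. If $\|x_{i+1}-\theta\|\le\epsilon_{i+1}$ and $\|y_i-\theta\|\le\epsilon_i$, then $\|x_i-\theta\|\le\epsilon_i$, because the ball contains $\theta$. There are three cases:

- If $\|x_I-\theta\|>\epsilon_I$, the final error is at most $3\|x_I-\theta\|$. This contributes at most $3\sigma^2/\epsilon_I\le3\epsilon$ to the expectation.
- If $\|x_I-\theta\|\le\epsilon_I$ and $i$ is the largest index at which $y_i$ fails, the error is at most $6\epsilon_i$. This contributes at most $\sum_i6\epsilon_i4^{-i-1}\le3\epsilon$.
- Otherwise, the error is at most $\epsilon$.

Thus $\widetilde{\mathbb E}\|x_0-\theta\|\le7\epsilon$. Since $I=O(1+\log(\sigma/\epsilon))$, the cost is at most
$$1+C\sum_{i<I}(i+1)\Bigl(1+\frac{\sqrt n\,\sigma}{2^i\epsilon}\Bigr)\le\frac{C_1\sqrt n\,\sigma}\epsilon$$
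for a universal constant $C_1\ge1$.

If $d\le C_1n$, the ordinary sample mean proves the lemma. Otherwise, apply the procedure above to means of mini-batches of size $\lfloor s/d\rfloor$. Their variance is at most $\sigma_1^2=2\sigma^2d/s$. Choose $\epsilon=C_1\sqrt n\,\sigma_1/d\le\sigma_1$. The cost is at most $d$, so at most $s$ inputs are read and $|\omega|\le e^d$. The virtual expected error is at most $7\epsilon=O(\sigma\sqrt{n/(sd)})$, as required. ∎

## Appendix B. Controlling the Fluctuations of the Average

We complete the proof of Theorem 6. In the remaining case,
$$c_0<c<s^2,\qquad n<\log c,\qquad\log s\le c^{1/3}.$$
In particular, $n<2\log s$, and $s$ is large when $c_0$ is large. Put $B=c^{1/8}$. Instance $i$ runs Algorithm 2 on half of its inputs and obtains $(X_i,\omega_i)$. We have $|\omega_i|\le B$, and Equation (6) holds with a larger constant.

The instance uses the other half to estimate a level set. For $w\in\mathbb B$, integrating the gradient along the segment from $0$ to $w$ shows that $f(w,z)-f(0,z)$ has variance at most $D^2\sigma^2$. Take a $(D/s)$-net of $\mathbb B$ with at most $(3s)^n$ points. At each of them, estimate $F(w)-F(0)$ by the median of $\lceil Cn\log s\rceil$ block means. Extend the estimate to $\mathbb B$ using the nearest point of the net, and subtract its minimum to obtain $\hat\Delta_i$.

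The function $F$ is $2LD$-Lipschitz on $\mathbb B$. The inequalities of Chebyshev and Hoeffding and a union bound therefore give, with probability at least $1-s^{-4}$,
$$\sup_{\mathbb B}|\hat\Delta_i-\Delta|\le\epsilon_0:=C\Bigl(D\sigma\sqrt{\frac{n\log s}s}+\frac{LD^2}s\Bigr).\tag{7}$$

Let $K_i$ be the closed convex hull of $\{w\in\mathbb B:\hat\Delta_i(w)\le2\epsilon_0\}$, and let $o_i$ be its centroid. Let $X_i'=X_i$ if $X_i\in K_i$, and $X_i'=o_i$ otherwise. The instance returns
$$A_i=o_i+(1-\eta)\,\omega_i(X_i'-o_i),\qquad\eta=6n(n+1)B\sqrt{\frac{2\log(2ns^4)}c}.$$
The restrictions on $n$ and $s$ give
$$\eta\sqrt{n\log s}\le C(\log c)^{5/2}c^{-1/24}.$$
Hence $\eta\le1$ when $c_0$ is large. Since $\kappa\le1+\log c$, we also have $\eta\epsilon_0\le C\epsilon$.

Condition on the estimates $\hat\Delta_i$, and suppose that all of them satisfy Equation (7). Let $K=\{w\in\mathbb B:\Delta(w)\le\epsilon_0\}$, a convex set with nonempty interior. By convexity,
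$$K\subseteq K_i\subseteq\{w\in\mathbb B:\Delta(w)\le3\epsilon_0\}\subseteq w^\star+3(K-w^\star).$$
It follows that $\Delta(X_i')\le3\Delta(X_i)$. The virtual mean $M_i=\widetilde{\mathbb E}X_i'$ therefore lies in $K_i$ and satisfies $\Delta(M_i)\le3\epsilon$.

The vectors $\zeta_i=\omega_i(X_i'-o_i)-(M_i-o_i)$ are independent and have mean zero. With bars denoting averages over instances,
$$\bar w=(1-\eta)\bar M+\eta\Bigl(\bar o+\frac{1-\eta}\eta\,\bar\zeta\Bigr).\tag{8}$$

Let $|\cdot|_K$ be the norm with unit ball $K-K$. Then $|\zeta_i|_K\le6B$. By Auerbach's lemma, there are coordinates in which this norm lies between the $\ell_\infty$ and $\ell_1$ norms. Hoeffding's inequality in each coordinate gives $|\bar\zeta|_K\le\eta/(n+1)$, except with probability $s^{-4}$.

The centroid of a convex body satisfies $-(K_i-o_i)\subseteq n(K_i-o_i)$, by the Minkowski–Radon theorem. Therefore
$$o_i+\frac{K-K}{n+1}\subseteq o_i+\frac{K_i-K_i}{n+1}\subseteq K_i.$$
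On the event above, the point in parentheses in Equation (8) is thus an average of points of the sets $K_i$, and its gap is at most $3\epsilon_0$. Convexity gives
$$\Delta(\bar w)\le3\epsilon+3\eta\epsilon_0\le C\epsilon.$$

The excluded events have total probability at most $(c+1)s^{-4}\le s^{-2}$. On these events we still have $\|\bar w\|\le(2B+1)D$, so $\Delta(\bar w)\le8LD^2B^2\le8LD^2\sqrt s$. They contribute at most $8LD^2/s$ to the expectation. This completes the proof of Theorem 6. ∎

## References

H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

J. Aspnes, R. Beigel, M. Furst and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.

R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 2001.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

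A. Cornelissen, Y. Hamoudi and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.

O. Dekel, R. Gilad-Bachrach, O. Shamir and L. Xiao. Optimal distributed online prediction using mini-batches. *JMLR*, 13:165–202, 2012.

R. Frostig, R. Ge, S. M. Kakade and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

M. Glasgow, H. Yuan and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. *Physical Review Letters*, 2005.

R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.

O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

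A. Marsden, L. O'Carroll, A. Sidford and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.

A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.

A. Nemirovski. Topics in non-parametric statistics. *Lectures on Probability Theory and Statistics (Saint-Flour 1998)*, Springer, 2000.

Z. Nie, A. Shyam and B. Bullins. Bias-reduced and parallel heavy-tailed stochastic convex optimization in $\ell_p$ geometries. arXiv:2611.21844, 2026.

H. Pashayan, J. J. Wallman and S. D. Bartlett. Estimating outcome probabilities of quantum circuits using quasiprobabilities. *Physical Review Letters*, 2015.

S. Salehkaleybar, A. Sharifnassab and S. J. Golestani. One-shot federated learning: theoretical limits and algorithms to achieve them. *JMLR*, 2021.

O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

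A. Sidford and C. Zhang. Quantum speedups for stochastic optimization. *NeurIPS*, 2023.

L. Tang. More-efficient quantum multivariate mean value estimator from generalized Grover operator. Preprint, 2025.

B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

Y. Zhang, J. C. Duchi and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.

M. Zinkevich, M. Weimer, A. Smola and L. Li. Parallelized stochastic gradient descent. *NIPS*, 2010.
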